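\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tz}{\widetilde{\zeta}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}
\title{Distributed Leader Estimation with Prescribed and Near-Minimax Performance under Bounded Link Faults with Outages and Sign Reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the followers of a directed network can estimate a double-integrator leader when the link weights suffer bounded measurable faults and each follower receives only a noise-free weighted sum of relative messages. Suppose that the leader's acceleration is at most $\bar u_0$ and that the freshest information able to reach a follower has age $\tau$. Then no Lipschitz state-space observer can guarantee a position error below $\bar u_0\tau^2/2$. Observers that do not know the faults are shown to come arbitrarily close to this limit. For nonnegative weights, one scalar is added to the messages. For weights of arbitrary sign, two scalars and fast carriers are used. The guarantee is then deterministic for Lipschitz weights, and holds with probability arbitrarily close to one for measurable weights that are independent of randomized carriers. For nonnegative weights that retain a leader-rooted spanning tree, a barrier gain keeps the true estimation errors in prescribed funnels, using $\bar u_0$ but no information about the network. Under a positive input margin, a saturated controller turns these estimates into bounds for a UAV--UGV formation.
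\end{abstract}

\begin{IEEEkeywords}
Multiagent systems (MASs), distributed observer, prescribed performance, communication link faults, age of information, formation control
\end{IEEEkeywords}

\section{Introduction}
Teams of unmanned aerial vehicles (UAVs) and unmanned ground vehicles (UGVs) often follow a virtual leader that only a few members can hear. The others reconstruct its state with a distributed observer, so the accuracy of the formation rests on the communication links. Fading, equipment failures and attacks can change the gain of a link abruptly, reduce it to zero or reverse its sign. It is therefore important to know what accuracy can still be promised under such faults.

Several observers tolerate unknown time-varying link weights \cite{chen,xu,zjm}. In detail, Chen et al. obtained adaptive synchronization on directed graphs \cite{chen}, and Xu et al. combined a resilient observer with predictive control \cite{xu}. Zhang, Jiang and Ma \cite{zjm}, whose paper is the starting point of this one, proposed an observer with prescribed performance. Their Theorem~1 bounds the neighborhood errors. The observer contains the inverse and the transpose of the nominal Laplacian, and its gains depend on bounds for the faulty Laplacian and its derivative. All three works assume that the faults have bounded derivatives, that every weight keeps its sign, and that a spanning tree is never lost. Sliding-mode estimators converge exactly on switching graphs \cite{cao}, but they are discontinuous and also rely on nonnegative weights and permanent connectivity.

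Prescribed performance control \cite{br08} and funnel control \cite{irs} confine an error to a chosen envelope by means of a barrier. In networks, the barrier is usually placed on the neighborhood error \cite{br17,lts}, which jumps when a link does. Gkesoulis et al. absorb jumps caused by event-based reception on a fixed graph by widening the envelope \cite{gk}. Zaccherini et al. treat directed switching graphs under a dwell-time condition \cite{zld}. In both works, the true error is bounded through the smallest singular value of a pinned Laplacian, which is global information and vanishes when the network is disconnected.

Outages and unknown channel gains have also been studied in other settings. Mitra et al. use freshness indices in discrete-time observers that receive each neighbor's message separately \cite{mitra}. Monnoyer de Galland and Hendrickx derive performance limits for open-system averaging from the age of information \cite{mh}. Non-coherent over-the-air consensus works with received energies, and thus with squared channel gains \cite{mich,deng}. These ideas are used below. So is estimation by a ratio of two consensus variables, which appears in push-sum \cite{kempe}, over-the-air averaging \cite{mol} and consensus on information pairs \cite{bc}.

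This paper keeps the leader model and the multiplicative fault model of \cite{zjm}, and allows one or two more scalars in each message. The contributions are as follows.
\begin{enumerate}
\item For nonnegative weights, each follower computes a guaranteed bound on its true error, and the barrier is placed on this bound. This gives prescribed performance in position and velocity under measurable faults that retain a spanning tree, which may change arbitrarily fast (Theorem~\ref{th:1}). The design uses a bound on the leader's input. It uses no Laplacian, network size, weight bound, derivative bound or dwell time.
\item The connectivity assumption is removed. For nonnegative weights, the minimax error is identified exactly for each fault signal, each follower and each time by which that follower can have been reached. An observer with linear dynamics approaches it as one parameter grows (Theorem~\ref{th:2}).
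\item The sign assumption is removed as well (Theorem~\ref{th:3}). The same limit is approached deterministically for Lipschitz faults, and with high probability for measurable faults that do not react to the observer's random signs. Deterministic observers with a fixed message size cannot cover the second class (Proposition~\ref{pr:1}).
\item Under a positive input margin, a saturated controller gives explicit global bounds on the formation error (Theorem~\ref{th:4}).
\end{enumerate}

Section II formulates the problem. Section III contains the observers, the lower bounds and the controller. Section IV gives examples, and Section V concludes.

\section{Preliminaries and problem formulation}
This section introduces the graph notions, the agent and fault models, and the objectives.

Notation: The leader is node $0$ and the followers are $1,\dots,n$. In an equation for follower $i$, $\sum_j$ runs over $\{0,\dots,n\}\setminus\{i\}$. The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $x^+=\max\{x,0\}$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere (a.e.).

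\subsection{Graph theory}
Let $a_{ij}(t)\in\mathbb R$ be the weight of the link from node $j$ to follower $i$. A spanning tree always means a directed spanning tree rooted at node $0$.

Information travels along time-respecting paths, or journeys \cite{bui}. For $\delta>0$, a \emph{$\delta$-journey to $i$ within $[s,t]$} consists of distinct nodes $0=i_0,i_1,\dots,i_k=i$ and times $s=t_0\le\dots\le t_k\le t$ such that
\begin{align}\label{eq:journey}
\int_{t_{l-1}}^{t_l}|a_{i_li_{l-1}}(r)|\,dr\ge\delta,\qquad l=1,\dots,k.
\end{align}
A \emph{journey} is a $\delta$-journey for some $\delta>0$. Let $\tau_i^\delta(t)$ be the least $\tau\in[0,t]$ for which there is a $\delta$-journey to $i$ within $[t-\tau,t]$, and let $\tau_i^\delta(t)=\infty$ if there is none. The least value is attained because there are finitely many paths and \eqref{eq:journey} is a closed condition. The \emph{age of information} at follower $i$ is
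\begin{align}
\tau_i(t)=\inf_{\delta>0}\tau_i^\delta(t)=\lim_{\delta\downarrow0}\tau_i^\delta(t).
\end{align}

\subsection{UAV and UGV Model}
There are $N$ UAVs and $M$ UGVs, with $n=N+M$. We adopt the reduced model of \cite{zjm}, in which inner loops turn each of the three axes of a UAV and the two axes of a UGV into
\begin{align}\label{eq:agent}
\dot x_{pi}=x_{vi},\qquad \dot x_{vi}=\mathrm{sat}(v_i).
\end{align}
Here $\mathrm{sat}$ is the projection onto $[\underline u,\overline u]$, an interval that may depend on the agent and the axis. One axis is considered from now on. The leader state $\zeta_0=[\zeta_{p0},\zeta_{v0}]^\tr$ obeys
\begin{align}
\dot\zeta_{p0}=\zeta_{v0},\qquad \dot\zeta_{v0}=u_0.
\end{align}

\subsection{Problem formulation}
Each weight $a_{ij}(t)$ is the sum of a nominal value and an unknown fault. Thus $a_{ij}$ and $a_{i0}$ stand for the corrupted weights $a_{ij}^f$ and $b_i^f$ of \cite{zjm}. The nominal values play no role here.

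\begin{assumption}\label{as:1}
The weights are measurable, and $\sum_j|a_{ij}(t)|\le\bar a$ for some $\bar a>0$ and all $i$ and $t$.
\end{assumption}
\begin{assumption}\label{as:2}
The unknown input $u_0$ is measurable, and $|u_0(t)|\le\bar u_0$ for some $\bar u_0>0$.
\end{assumption}
\begin{assumption}\label{as:3}
Each node $j$ sends a message $m_j(t)\in\mathbb R^d$. From the network, follower $i$ receives only
\begin{align}\label{eq:channel}
y_i=\sum_ja_{ij}(t)(m_j-m_i).
\end{align}
\end{assumption}

\begin{remark}
In \cite{zjm}, the message is the estimate $\zeta_j\in\mathbb R^2$, and $-y_i$ is the neighborhood error $\xi_i=\sum_ja_{ij}(\zeta_i-\zeta_j)$. Below, $d$ is $3$ or $4$, and the leader only appends constants to its state. Auxiliary variables pass through the faulty weights in the same way in \cite{xu}.
\end{remark}

\subsection{Control objectives}
Let $\zeta_i=[\zeta_{pi},\zeta_{vi}]^\tr$ be the estimate of follower $i$, and let $\tz_i=\zeta_i-\zeta_0$. Given positive, locally Lipschitz performance functions $\rho_p,\rho_v$ on $[0,\infty)$ and a time $T_0\ge0$, the first objective is
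\begin{align}\label{eq:obj}
|\tz_{pi}(t)|<\rho_p(t),\qquad|\tz_{vi}(t)|<\rho_v(t)
\end{align}
for all $i$ and all $t\ge T_0$. Outages can make this impossible, so the second objective is to find and approach the smallest achievable error. The third is to bound the formation error $\epsilon_i=x_i-h_i-\zeta_0$. Here $x_i=[x_{pi},x_{vi}]^\tr$ and the desired offset $h_i=[h_{pi},h_{vi}]^\tr$, with $\dot h_{pi}=h_{vi}$, are known to follower $i$.

\section{Main Results}
This section removes the derivative bound, the connectivity assumption and the sign assumption in turn, and then designs the controller.

\subsection{Prescribed Performance Fault-Tolerant Observers}
Follower $i$ stores $X_i=[w_i,z_{pi},z_{vi}]^\tr$, and $X_0=[1,\zeta_{p0},\zeta_{v0}]^\tr$. The scalar $w_i$ is a confidence that decays at a rate $\lambda>0$. When $w_i>0$, the outputs are
\begin{align}\label{eq:out}
\zeta_i=\frac{1}{w_i}[z_{pi},z_{vi}]^\tr,\qquad \theta_i=\frac1\lambda\ln\frac1{w_i}.
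\end{align}
Otherwise $\zeta_i=0$. Let $A$ be the matrix with $AX_i=[0,z_{vi},0]^\tr$. The basic observer is
\begin{align}\label{eq:obs}
m_j=X_j,\qquad \dot X_i=(A-\lambda I)X_i+k_iy_i.
\end{align}
Every observer in this paper has the closed-loop form
\begin{align}\label{eq:gen}
\dot X_i=(A-\lambda I)X_i+\sum_jg_{ij}(t)(X_j-X_i).
\end{align}
For \eqref{eq:obs}, $g_{ij}=k_ia_{ij}$.

Define $e_{pi}=z_{pi}-w_i\zeta_{p0}$ and $e_{vi}=z_{vi}-w_i\zeta_{v0}$. They vanish for $i=0$, and equal $w_i\tz_{pi}$ and $w_i\tz_{vi}$ when $w_i>0$. For $f=(f_0,\dots,f_n)$, write
\begin{align*}
\mathcal D_if=\dot f_i+\lambda f_i-\sum_jg_{ij}(f_j-f_i).
\end{align*}
Whatever the signs of the $g_{ij}$, \eqref{eq:gen} gives
\begin{align}\label{eq:err}
\mathcal D_iw=0,\quad \mathcal D_ie_v=-w_iu_0,\quad \mathcal D_ie_p=e_{vi}.
\end{align}
The first lemma shows that the locally known number $\theta_i$ bounds the true errors.

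\begin{lemma}\label{le:1}
Let Assumption~\ref{as:2} hold, and let $g_{ij}\ge0$ be measurable and locally bounded. Consider the inequalities
\begin{align}\label{eq:cert}
|\tz_{pi}|\le\bar u_0\Big(\frac{\theta_i^2}{2}+\frac{\theta_i}{\lambda}\Big),\qquad|\tz_{vi}|\le\bar u_0\theta_i.
\end{align}
Suppose that each follower either has $X_i(0)=0$, or has $w_i(0)\in(0,1]$ and satisfies \eqref{eq:cert} at $t=0$. Then, along \eqref{eq:gen}, $0\le w_i\le1$, and \eqref{eq:cert} holds whenever $w_i>0$. Moreover, $|e_{vi}|\le\bar u_0/\lambda$ and $|e_{pi}|\le\bar u_0/\lambda^2$.
\end{lemma}
\begin{proof}
A linear system with nonnegative off-diagonal coefficients has a nonnegative transition matrix. This yields a comparison principle: if $f_0\ge0$, $f_i(0)\ge0$ and $\mathcal D_if\ge0$ for all followers, then $f\ge0$. Since $\mathcal D_iw=0$ and $\mathcal D_i(1-w)=\lambda$, we get $0\le w_i\le1$.

Assume first that every $w_i(0)$ is positive. Then $w_i$ stays positive, because $\dot w_i\ge-(\lambda+\sum_jg_{ij})w_i$. For $w\in(0,1]$ and $\theta=\lambda^{-1}\ln(1/w)$, put
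\begin{align*}
H_v(w)=w\theta,\qquad H_p(w)=w(\theta^2/2+\theta/\lambda).
\end{align*}
The derivatives $H_v'=\theta-1/\lambda$ and $H_p'=\theta^2/2-1/\lambda^2$ decrease in $w$, so both functions are concave. For either of them, $H'(w_i)(w_j-w_i)\ge H(w_j)-H(w_i)$. With $\mathcal D_iw=0$, this gives
\begin{align*}
\mathcal D_iH(w)\ge\lambda\big(H(w_i)-w_iH'(w_i)\big).
\end{align*}
The right side equals $w_i$ for $H_v$, and $H_v(w_i)+w_i/\lambda$ for $H_p$. Also $H_v(w_0)=H_p(w_0)=0$.

By \eqref{eq:err}, $\mathcal D_i(\bar u_0H_v(w)\pm e_v)\ge0$, so $|e_{vi}|\le\bar u_0H_v(w_i)$. This in turn gives $\mathcal D_i(\bar u_0H_p(w)\pm e_p)\ge0$, so $|e_{pi}|\le\bar u_0H_p(w_i)$.

If some $X_i(0)$ vanish, give those $w_i(0)$ a small positive value, keeping $e_{pi}(0)=e_{vi}(0)=0$ and the same functions $g_{ij}$. The linear system \eqref{eq:err} depends continuously on its initial state, and $H_v,H_p$ extend continuously by $0$ at $w=0$. Hence both bounds persist in the limit.

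Division by $w_i$ gives \eqref{eq:cert}. The last claim follows from $x+x^2/2\le\ee^x$ with $x=\lambda\theta\ge0$.
\end{proof}

To achieve \eqref{eq:obj}, it is now enough to keep $\theta_i$ below
\begin{align}
\Theta(t)=\min\Big\{\frac{\rho_v(t)}{\bar u_0},\ \sqrt{\frac1{\lambda^2}+\frac{2\rho_p(t)}{\bar u_0}}-\frac1\lambda\Big\}.
\end{align}
Two initializations are allowed.
\begin{itemize}
\item \emph{Cold start:} $T_0>0$ is arbitrary, $X_i(0)=0$, and $\varphi(t)=\ee^{-\lambda\Theta(t)}-(1-t/T_0)^+$.
\item \emph{Warm start:} $T_0=0$, $0\le\theta_i(0)<\Theta(0)$, \eqref{eq:cert} holds at $t=0$, and $\varphi(t)=\ee^{-\lambda\Theta(t)}$.
\end{itemize}
In both cases $\varphi<1$ and $w_i(0)>\varphi(0)$. The gain is
\begin{align}\label{eq:gain}
k_i=\frac1{w_i-\varphi(t)}.
\end{align}
Its argument does not jump when the weights do.

\begin{theorem}\label{th:1}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and $a_{ij}\ge0$. Suppose also that for each $T>0$ there is $\underline a_T>0$ such that, for a.e.\ $t\le T$, the links with $a_{ij}(t)\ge\underline a_T$ contain a spanning tree. Then, for any $\lambda>0$ and either initialization, the observer \eqref{eq:obs}, \eqref{eq:gain} has a unique solution on $[0,\infty)$, and \eqref{eq:obj} holds.

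If $\underline a_T$ is independent of $T$, and $\rho_p,\rho_v$ are bounded, Lipschitz and bounded away from zero, then the gains $k_i$ are bounded, and $\dot{\tz}_i$ is bounded on $[T_0,\infty)$.
\end{theorem}
\begin{proof}
The equations for $w$ are closed and locally Lipschitz on the set where all $w_i>\varphi(t)$. Let $[0,t^*)$ be their maximal interval of existence, fix $T>0$, and work on $[0,\min\{T,t^*\})$.

Put $r_j=w_j-\varphi$ for $j=0,\dots,n$. By Lemma~\ref{le:1}, $0<r_i\le r_0$. With $C=\lambda+\bar a+\operatorname{ess\,sup}_{[0,T]}|\dot\varphi|$,
\begin{align}\label{eq:r}
\begin{split}
\dot r_i&=-\lambda w_i-\dot\varphi+\sum_ja_{ij}\Big(\frac{r_j}{r_i}-1\Big)\\
&\ge-C+\sum_ja_{ij}\frac{r_j}{r_i}.
\end{split}
\end{align}

We sort the states, a device also used in \cite{ht}. Let $r_{(1)}\le\dots\le r_{(n)}$ be the followers' values, and set $r_{(n+1)}=r_0$. For $1\le l\le n$, the function
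\begin{align*}
S_l=r_{(1)}+\dots+r_{(l)}=\min_{|J|=l}\sum_{i\in J}r_i,
\end{align*}
where $J$ ranges over sets of followers, is locally absolutely continuous. Consider a time at which $S_l$ and all $r_i$ are differentiable, and a set $J$ attaining the minimum. The nonnegative function $\sum_{i\in J}r_i-S_l$ vanishes at that time, so $\dot S_l=\sum_{i\in J}\dot r_i$.

For a.e.\ such time, the spanning tree has a link from some $j\notin J$ to some $i\in J$. Here $r_j\ge r_{(l+1)}$ and $r_i\le S_l$. Summing \eqref{eq:r} over $J$ yields
\begin{align}
\dot S_l\ge-lC+\underline a_T\,\frac{r_{(l+1)}}{S_l}.
\end{align}

Let $\beta_{n+1}=\min_{[0,T]}(1-\varphi)>0$. If $r_{(l+1)}\ge\beta_{l+1}$ throughout, then $\dot S_l\ge0$ a.e.\ where $S_l\le\underline a_T\beta_{l+1}/(lC)$. Therefore
\begin{align*}
r_{(l)}\ge\frac{S_l}{l}\ge\beta_l:=\frac1l\min\Big\{S_l(0),\frac{\underline a_T\beta_{l+1}}{lC}\Big\}>0.
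\end{align*}
Downward induction gives $r_i\ge\beta_1$ for all $i$. Thus $(t,w)$ stays in a compact subset of the domain, and $t^*>T$. Since $T$ was arbitrary, $t^*=\infty$. The equations for $z_{pi},z_{vi}$ are linear with locally bounded coefficients, so their solution is also global and unique.

For $t\ge T_0$ we have $w_i>\ee^{-\lambda\Theta}$, that is, $\theta_i<\Theta$. Lemma~\ref{le:1} then gives \eqref{eq:obj}.

Under the additional hypotheses, $C$ and the $\beta_l$ can be chosen independently of $T$, so $k_i\le1/\beta_1$ for all time. Finally, \eqref{eq:out} and \eqref{eq:gen} give
\begin{align*}
\dot{\tz}_i=[\tz_{vi},-u_0]^\tr+\sum_jk_ia_{ij}\frac{w_j}{w_i}(\tz_j-\tz_i),
\end{align*}
with $\tz_0=0$. This is bounded on $[T_0,\infty)$, where $w_i\ge\ee^{-\lambda\sup\Theta}$.
\end{proof}

\begin{remark}
The faults of \cite{zjm} leave the weights of a fixed spanning tree continuous and positive, so Theorem~\ref{th:1} covers them. The neighborhood errors studied there satisfy $|\xi_{pi}|\le2\bar a\rho_p$ and $|\xi_{vi}|\le2\bar a\rho_v$ for $t\ge T_0$. The observer uses none of $n$, $\bar a$ and $\underline a_T$. Unlike the design of \cite{gk}, it does need a bound on the leader's input.
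\end{remark}

\begin{remark}
A warm start exists whenever the initial errors have known bounds $P_0\in(0,\rho_p(0))$ and $V_0\in(0,\rho_v(0))$. Enlarge $\bar u_0$ until $V_0^2<2\bar u_0P_0$, define $\lambda$ by $V_0^2/(2\bar u_0)+V_0/\lambda=P_0$, and set $\theta_i(0)=V_0/\bar u_0$. The right sides of \eqref{eq:cert} then equal $P_0$ and $V_0$ at $t=0$.
\end{remark}

\subsection{Optimal Performance under Link Outages}
No connectivity is assumed in this subsection. The competitors are the \emph{Lipschitz state-space observers}
\begin{align}\label{eq:class}
\begin{split}
\dot\chi_j&=F_j\big(t,\chi_j,(a_{jk}(t)m_k)_{k\ne j}\big),\\
m_j&=\Gamma_j(t,\chi_j),\qquad\zeta_j=\Psi_j(t,\chi_j),
\end{split}
\end{align}
with states and messages of any finite dimension. The maps $F_j,\Gamma_j$ are measurable in $t$. On compact subsets of their domains, they are bounded and are Lipschitz in the other arguments. The leader's message $m_0(t)$ is measurable, locally bounded and determined by $\zeta_0|_{[0,t]}$. The initial states do not depend on $u_0$.

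These observers receive every link separately, and their maps may be designed with full knowledge of the past and future faults. For a fixed fault signal and fixed initial states, let $E_{pi}(t)$ and $E_{vi}(t)$ be the suprema of $|\tz_{pi}(t)|$ and $|\tz_{vi}(t)|$ over the inputs allowed by Assumption~\ref{as:2}. They are taken to be infinite if some solution does not exist up to time $t$.

\begin{lemma}\label{le:2}
In Lemma~\ref{le:1}, let $\sum_jg_{ij}\le\bar g$. Suppose that the weights $g_{ij}$ admit a $\gamma$-journey to $i$ within $[t-\tau,t]$, where $0<\gamma\le1$. Then $w_i(t)>0$ and
\begin{align*}
\theta_i(t)\le\tau+\frac{\bar g\tau+n\ln(1/\gamma)}{\lambda}.
\end{align*}
\end{lemma}
\begin{proof}
Put $W_j(r)=\ee^{(\lambda+\bar g)r}w_j(r)$. For each follower $j$, $\dot W_j\ge\sum_{k\neq j}g_{jk}W_k\ge0$, and $W_0$ is increasing. Integrating along the $l$th link of the journey gives $W_{i_l}(t_l)\ge\gamma W_{i_{l-1}}(t_{l-1})$. There are at most $n$ links, so $W_i(t)\ge\gamma^nW_0(t-\tau)$. Hence $w_i(t)\ge\gamma^n\ee^{-(\lambda+\bar g)\tau}$.
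\end{proof}

\begin{theorem}\label{th:2}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold, and let $\tau_i(t)<\infty$.

(i) For weights of any sign, every observer \eqref{eq:class} satisfies
\begin{align}\label{eq:lower}
E_{pi}(t)\ge\tfrac12\bar u_0\tau_i(t)^2,\qquad E_{vi}(t)\ge\bar u_0\tau_i(t).
\end{align}

(ii) Let $a_{ij}\ge0$, and use \eqref{eq:channel}, \eqref{eq:obs} with $k_j=1$ and $X_j(0)=0$ for every follower. For each $\delta\in(0,1]$,
\begin{align}\label{eq:upper}
\begin{split}
&E_{pi}(t)\le\tfrac12\bar u_0\vartheta^2,\qquad E_{vi}(t)\le\bar u_0\vartheta,\\
&\vartheta=\tau_i^\delta(t)+\frac{1+\bar a\tau_i^\delta(t)+n\ln(1/\delta)}{\lambda}.
\end{split}
\end{align}
Consequently, $E_{pi}(t)$ and $E_{vi}(t)$ converge to the lower bounds \eqref{eq:lower} as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
(i) We may assume that $\tau_i(t)>0$ and that the solutions exist on $[0,t]$. Take $0<\tau<\tau_i(t)$ and $s=t-\tau$. Put $s_0=s$. For each follower $j$, let $s_j\in[s,\infty]$ be the infimum of the times $r$ for which there is a journey to $j$ within $[s,r]$. Then $s_i\ge t$.

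We claim that $a_{jk}=0$ a.e.\ on $(s_k,s_j)$. Otherwise, there are $s_k<r_1<r_2<s_j$ with $\int_{r_1}^{r_2}|a_{jk}|>0$. Take a journey to $k$ within $[s,r_1]$, empty if $k=0$. It does not visit $j$, because $r_1<s_j$. It therefore extends to a journey to $j$ within $[s,r_2]$, which contradicts $r_2<s_j$.

Compare two inputs that vanish on $[0,s]$ and equal $\bar u_0$ and $-\bar u_0$ afterwards. Denote the observer states by $\chi_j$ and $\chi_j'$, and put
\begin{align*}
Y(r)=\sum_{j=1}^n\ \sup_{r'\le\min\{r,s_j\}}\|\chi_j(r')-\chi_j'(r')\|,\quad r\le t.
\end{align*}
By the claim, at a.e.\ time $r'<s_j$, follower $j$ hears only nodes $k$ with $r'\le s_k$. The two leader messages agree up to time $s_0$. The Lipschitz conditions thus give $Y(r)\le C\int_0^rY$ for some constant $C$. Gronwall's inequality yields $Y\equiv0$.

Hence $\zeta_i(t)$ is the same for both inputs. The two leader positions differ by $\bar u_0\tau^2$, and the velocities by $2\bar u_0\tau$. For each component, one of the two errors is at least half of this difference. Letting $\tau\uparrow\tau_i(t)$ proves \eqref{eq:lower}.

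(ii) If $\tau_i^\delta(t)<\infty$, Lemma~\ref{le:2} gives $\theta_i(t)+1/\lambda\le\vartheta$. Since $\theta_i^2/2+\theta_i/\lambda\le(\theta_i+1/\lambda)^2/2$, Lemma~\ref{le:1} gives \eqref{eq:upper}. For the last claim, let $\lambda\to\infty$ and then $\delta\to0$ in \eqref{eq:upper}, and apply (i), noting that \eqref{eq:obs} has the form \eqref{eq:class}.
\end{proof}

\begin{remark}
For nonnegative weights, the right sides of \eqref{eq:lower} are therefore the exact minimax errors. Neither separate reception nor knowledge of the faults lowers them. The observer in (ii) has the single parameter $\lambda$ and does not use $\bar u_0$. The bound \eqref{eq:upper} is uniform over all faults and times for which $\tau_i^\delta(t)$ is bounded.
\end{remark}

\subsection{Optimal Performance under Sign Reversals}
With weights of both signs, messages can cancel in \eqref{eq:channel}, and the faulty Laplacian can be singular even if no link is lost. To prevent cancellation, follower $j$ multiplies its message by a scalar carrier $c_j(t)$. The leader uses $c_0=1$. Split $y_i=[\eta_i,\psi_i^\tr]^\tr$ with $\eta_i\in\mathbb R$. The observer is
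\begin{align}\label{eq:mod}
\begin{split}
m_j&=c_j[1,X_j^\tr]^\tr,\qquad X_i(0)=0,\\
\dot X_i&=(A-\lambda I)X_i+\eta_i(\psi_i-\eta_iX_i),
\end{split}
\end{align}
with the outputs \eqref{eq:out}. No follower needs to know the carrier of another.

Set $a_{ii}=-\sum_ja_{ij}$. By \eqref{eq:channel},
\begin{align*}
\eta_i=\sum_{k=0}^na_{ik}c_k,\qquad\psi_i-\eta_iX_i=\sum_ja_{ij}c_j(X_j-X_i).
\end{align*}
Thus \eqref{eq:mod} is the linear system \eqref{eq:gen} with
\begin{align}\label{eq:g}
g_{ij}=\eta_ia_{ij}c_j=a_{ij}^2+\sum_{k=0}^na_{ij}a_{ik}\kappa_{jk},
\end{align}
where $\kappa_{jk}=c_jc_k$ for $j\ne k$ and $\kappa_{jj}=c_j^2-1$. The carriers will make the last sum oscillate, leaving the nonnegative weight $a_{ij}^2$.

Fix $\delta,\varepsilon\in(0,1]$ and a largest age of interest $T\ge1$. Choose
\begin{align}\label{eq:lambda}
\lambda\ge\max\Big\{16\bar a^2+2,\ \frac2\varepsilon\Big(1+\bar a^2T+n\ln\frac T{\delta^2}\Big)\Big\},
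\end{align}
and put
\begin{align}\label{eq:q}
\underline w=\ee^{-\lambda(T+1)},\qquad q=\frac{\varepsilon^2\underline w^2}{160\,n(n+1)}.
\end{align}
Two cases are considered.

\emph{(a) Lipschitz faults and sinusoidal carriers.} The weights are Lipschitz, with $\sum_j|\dot a_{ij}|\le\ell$. The carriers are $c_j=\sqrt2\cos(\omega_jt+\phi_j)$, with arbitrary phases. Their frequencies satisfy $\omega_j\ge\omega$ and $|\omega_j-\omega_k|\ge\omega$ for $j\ne k$, where $\omega=6\bar a(\bar a+\ell)/q$.

\emph{(b) Measurable faults and random carriers.} Given $\alpha\in(0,1)$, let
\begin{align*}
\Lambda=\max\Big\{2,\ 1+\ln\frac{8n^3\bar a^2}{\alpha q}\Big\},\qquad\varsigma=\frac{q^2}{4\bar a^4\Lambda}.
\end{align*}
Each follower fixes its own locally finite partition of $[0,\infty)$ into intervals. For every $s$, the interval containing $s$ has length at most $\varsigma/\ln(\ee+s)$. On each interval, the carrier is a fair random sign. All signs are independent of one another and of the weights.

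\begin{theorem}\label{th:3}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold, with weights of any sign, and use \eqref{eq:mod} with \eqref{eq:lambda}. The following statement is true in case (a), and has probability at least $1-\alpha$ in case (b). For every admissible leader trajectory, every follower $i$ and every $t$ with $\tau_i^\delta(t)\le T$,
\begin{align}\label{eq:signed}
\begin{split}
|\tz_{pi}(t)|&\le\tfrac12\bar u_0\big(\tau_i^\delta(t)+\varepsilon\big)^2,\\
|\tz_{vi}(t)|&\le\bar u_0\big(\tau_i^\delta(t)+\varepsilon\big).
\end{split}
\end{align}
\end{theorem}
\begin{proof}
For each follower $i$ and nodes $j\ne i$ and $k$, define
\begin{align*}
q_{ijk}(t)=\int_0^t\ee^{-\lambda(t-s)}a_{ij}(s)a_{ik}(s)\kappa_{jk}(s)\,ds.
\end{align*}
We first establish
\begin{align}\label{eq:small}
|q_{ijk}(t)|\le q\quad\text{for all }i,j,k\text{ and }t\ge0.
\end{align}
This property does not involve the leader's trajectory. Write $f=a_{ij}a_{ik}$, so that $|f|\le\bar a^2$.

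\emph{Step 1: Case (a).} By the product formulas for cosines, $K(t)=\int_0^t\kappa_{jk}$ satisfies $|K|\le3/\omega$. Also $|\dot f|\le2\bar a\ell$. Integration by parts gives
\begin{align*}
q_{ijk}(t)=f(t)K(t)-\int_0^t\ee^{-\lambda(t-s)}(\lambda f+\dot f)K\,ds.
\end{align*}
Hence $|q_{ijk}|\le(3/\omega)(2\bar a^2+2\bar a\ell/\lambda)\le q$.

\emph{Step 2: Case (b).} Here $\kappa_{jj}=0$, so let $j\ne k$. At least one of $j,k$ is a follower. Condition on the weights and on the carrier of the other node. Then $q_{ijk}(t)=\sum_J\gamma_J\sigma_J$, where $J$ runs over that follower's intervals, the $\sigma_J$ are its signs, and the $\gamma_J$ are fixed. The Cauchy--Schwarz inequality on each interval gives
\begin{align*}
\sum_J\gamma_J^2&\le\bar a^4\varsigma\int_0^t\frac{\ee^{-2\lambda(t-s)}}{\ln(\ee+s)}\,ds\\
&\le\frac{\bar a^4\varsigma}{\ln(\ee+t)}\int_0^\infty(1+r)\ee^{-2\lambda r}dr\le\frac{\bar a^4\varsigma}{2\ln(\ee+t)}.
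\end{align*}
We used $\ln(\ee+t)\le(1+t-s)\ln(\ee+s)$ and $\lambda\ge2$.

Hoeffding's inequality \cite{hoef} states that $\mathbb P(|\sum_J\gamma_J\sigma_J|>x)\le2\exp(-x^2/(2\sum_J\gamma_J^2))$ for $x>0$. Therefore
\begin{align*}
\mathbb P\big(|q_{ijk}(t)|>q/2\big)\le2(\ee+t)^{-\Lambda}.
\end{align*}
Since $|q_{ijk}|\le\bar a^2/\lambda$, we have $|\dot q_{ijk}|\le2\bar a^2$. So \eqref{eq:small} holds if $|q_{ijk}|\le q/2$ at all positive multiples of $q/(4\bar a^2)$. There are $n^3$ triples with $j\ne i$ and $k\ne j$. By a union bound, \eqref{eq:small} fails with probability at most
\begin{align*}
\frac{8n^3\bar a^2}{q}\int_0^\infty(\ee+t)^{-\Lambda}dt=\frac{8n^3\bar a^2}{q}\,\frac{\ee^{1-\Lambda}}{\Lambda-1}\le\alpha.
\end{align*}

\emph{Step 3: Comparison with the squared weights.} Assume \eqref{eq:small}. Stack the followers' variables $w_i$, $e_{vi}/\bar u_0$ and $e_{pi}/\bar u_0$ into $Z\in\mathbb R^{3n}$, and put $\hat Z=[Z^\tr,1]^\tr$. Then \eqref{eq:err} reads
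\begin{align*}
\dot Z=-\lambda Z+G(t)\hat Z,\qquad Z(0)=0.
\end{align*}
Since $|c_j|\le\sqrt2$, we have $|\eta_i|\le2\sqrt2\bar a$ and $\sum_j|g_{ij}|\le4\bar a^2$. Thus $\|G\|\le8\bar a^2+1\le\lambda/2$.

Let a star mark the same quantities with $g_{ij}$ replaced by $a_{ij}^2$. Then $\|G^*\|\le\lambda/2$ as well. Lemma~\ref{le:1} gives $\|\hat Z^*\|\le1$, and hence $\|\dot Z^*\|\le3\lambda/2$. Define
\begin{align*}
Q(t)=\int_0^t\ee^{-\lambda(t-s)}\big(G(s)-G^*(s)\big)\,ds.
\end{align*}
The nonzero entries in a row of $G-G^*$ are among the numbers $g_{ij}-a_{ij}^2$, for one $i$, and minus their sum. By \eqref{eq:g} and \eqref{eq:small}, $\|Q\|\le\bar Q:=2n(n+1)q$.

As in classical averaging \cite{khalil}, change variables to $D=Z-Z^*-Q\hat Z^*$. Then $D(0)=0$ and
\begin{align*}
\dot D=-\lambda D+G(\hat Z-\hat Z^*)-Q\frac{d\hat Z^*}{dt}.
\end{align*}
Let $\Delta$ be the maximum of $\|Z-Z^*\|$ on an arbitrary interval $[0,t_1]$. Variation of constants gives $\|D\|\le\Delta/2+3\bar Q/2$ there. Hence $\Delta\le\Delta/2+5\bar Q/2$. By \eqref{eq:q},
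\begin{align}\label{eq:close}
\|Z(t)-Z^*(t)\|\le5\bar Q=\varepsilon^2\underline w^2/16,\qquad t\ge0.
\end{align}

\emph{Step 4: The error bounds.} Let $\tau=\tau_i^\delta(t)\le T$. By the Cauchy--Schwarz inequality, a $\delta$-journey within $[t-\tau,t]$ is a $(\delta^2/T)$-journey for the squared weights. Their row sums are at most $\bar a^2$. Lemma~\ref{le:2} and \eqref{eq:lambda} give
\begin{align*}
\theta_i^*(t)+1/\lambda\le\tau+\varepsilon/2.
\end{align*}
In particular $w_i^*(t)\ge\underline w$, and \eqref{eq:close} gives $w_i(t)\ge\underline w/2$. Let $b$ denote $e_{pi}(t)/\bar u_0$ or $e_{vi}(t)/\bar u_0$. Since $|b^*|\le1$,
\begin{align*}
\Big|\frac b{w_i}-\frac{b^*}{w_i^*}\Big|\le\frac{|b-b^*|}{w_i}+\frac{|w_i-w_i^*|}{w_iw_i^*}\le\frac{\varepsilon^2}4.
\end{align*}
Applying Lemma~\ref{le:1} to the starred system yields
\begin{align*}
|\tz_{pi}|/\bar u_0&\le\tfrac12(\tau+\varepsilon/2)^2+\varepsilon^2/4\le\tfrac12(\tau+\varepsilon)^2,\\
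|\tz_{vi}|/\bar u_0&\le\tau+\varepsilon/2+\varepsilon^2/4\le\tau+\varepsilon.
\end{align*}
This is \eqref{eq:signed}.
\end{proof}

Since $\delta$ and $\varepsilon$ are arbitrary, \eqref{eq:signed} approaches the limit \eqref{eq:lower}, which holds for every realization of the carriers. If no outage occurs, any positive accuracy can be prescribed.

\begin{corollary}\label{co:1}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and that, for a.e.\ $t$, the links with $|a_{ij}(t)|\ge\underline a>0$ contain a spanning tree. Let $T_0$, $\inf\rho_p$ and $\inf\rho_v$ be positive. Then $\delta,\varepsilon,T$ can be chosen from these three numbers and $n,\underline a,\bar u_0$ so that \eqref{eq:mod} achieves \eqref{eq:obj}, surely in case (a) and with probability at least $1-\alpha$ in case (b).
\end{corollary}
\begin{proof}
Take $T=1$ and $\varepsilon\le1$ with $2\bar u_0\varepsilon^2<\inf\rho_p$ and $2\bar u_0\varepsilon<\inf\rho_v$. Take $\delta\le1$ with $L:=n^3\delta/\underline a\le\min\{\varepsilon,T_0\}$. For $t\ge T_0$, split $[t-L,t]$ into $n$ equal windows.

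A proper subset of the nodes that contains $0$ has at most $n^2$ outgoing links, and their absolute weights sum to at least $\underline a$ a.e. In each window, the absolute weight of one of them therefore has integral at least $\delta$. So the set reached by $\delta$-journeys starting at $t-L$ gains a node in every window until it is complete. Hence $\tau_i^\delta(t)\le\varepsilon$, and \eqref{eq:signed} gives \eqref{eq:obj}.
\end{proof}

The next result explains the randomization in case (b).

\begin{proposition}\label{pr:1}
Let $n\ge d+2$. Consider any deterministic observer \eqref{eq:class} with messages in $\mathbb R^d$ and $\dot\chi_j=F_j(t,\chi_j,y_j)$, whose maps and initial states do not depend on the faults. If $\rho_p$ is bounded, it cannot guarantee \eqref{eq:obj} for all admissible inputs and all measurable faults that satisfy the spanning-tree condition of Corollary~\ref{co:1} with $\bar a=1$ and $\underline a=1/(d+1)$.
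\end{proposition}
\begin{proof}
Let followers $1,\dots,n-1$ hear only the leader, with weight $1$. Let follower $n$ hear only $1,\dots,d+1$. Fix a leader input. The messages $m_1,\dots,m_{d+1}$ do not depend on the weights $a_{nj}$.

Let $m^\circ$ be the message of follower $n$ when $y_n\equiv0$. Let $B(t)$ be the $d\times(d+1)$ matrix with columns $m_j(t)-m^\circ(t)$, and let $B^\dagger$ be its pseudoinverse. The projector $I-B^\dagger B$ onto its kernel is nonzero and measurable in $t$. Take $(a_{nj}(t))_{j=1}^{d+1}$ to be the first nonzero column of this projector, scaled so that the absolute values sum to $1$.

These weights belong to the stated class, and they make $y_n\equiv0$ for as long as the solution exists. Thus either a solution ceases to exist, or $\zeta_n$ is the same for $u_0\equiv\bar u_0$ and $u_0\equiv-\bar u_0$, each with its own fault signal. In the second case, one of the two position errors is unbounded.
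\end{proof}

\subsection{Distributed Controller Design}
We now add the actuator limits in \eqref{eq:agent}. Some input margin is needed, since no agent can follow a reference whose acceleration stays beyond its limits.

\begin{assumption}\label{as:4}
The offset $h_{vi}$ is locally absolutely continuous, and $\underline u+\mu\le\dot h_{vi}(t)\pm\bar u_0\le\overline u-\mu$ for a known $\mu>0$.
\end{assumption}

Let $\hat\epsilon_i=x_i-h_i-\zeta_i=\epsilon_i-\tz_i$ and $U=\max\{|\underline u|,|\overline u|\}$. The controller is a continuous version of the classical parabolic switching law:
\begin{align}\label{eq:ctrl}
v_i=-k_s\big(\hat\epsilon_{pi}+\hat\epsilon_{vi}|\hat\epsilon_{vi}|/\mu\big),\qquad k_s>0.
\end{align}
Solutions exist for all time, because the applied input is bounded, measurable in $t$ and continuous in $x_i$.

\begin{theorem}\label{th:4}
Suppose that Assumptions~\ref{as:2} and \ref{as:4} hold, and that $|\tz_{pi}|\le P$ and $|\tz_{vi}|\le V$ on $[t_0,\infty)$. For any $\nu>0$, put
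\begin{align*}
R&=P+(V+\nu)^2/\mu+U/k_s,\\
R_0&=|\epsilon_{pi}(t_0)|+(|\epsilon_{vi}(t_0)|+\nu)^2/(2\mu).
\end{align*}
Then every solution of \eqref{eq:agent}, \eqref{eq:ctrl} satisfies
\begin{align}\label{eq:track}
|\epsilon_{pi}(t)|\le\max\{R,\ R_0-\nu(t-t_0)\},\qquad t\ge t_0.
\end{align}
Moreover, $|\epsilon_{vi}(t)|\le2\sqrt{(\overline u-\underline u)R}$ for $t\ge t_0+R_0/\nu$.
\end{theorem}
\begin{proof}
Put $s=(\epsilon_{vi}+\nu)^+$, $b=V+\nu$ and $W=\epsilon_{pi}+s^2/(2\mu)$. Then $\dot W=\epsilon_{vi}+s\dot\epsilon_{vi}/\mu$. If $s=0$, then $\dot W\le-\nu$.

Suppose that $s>0$ and $W\ge R$. We have $\hat\epsilon_{vi}\ge s-b$ and
\begin{align*}
(s-b)|s-b|\ge s^2/2-b^2.
\end{align*}
Indeed, the difference of the two sides is $(s-2b)^2/2$ for $s\ge b$, and $s(2b-3s/2)$ for $0\le s<b$. Therefore
\begin{align*}
\hat\epsilon_{pi}+\hat\epsilon_{vi}|\hat\epsilon_{vi}|/\mu\ge W-P-b^2/\mu\ge U/k_s.
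\end{align*}
So $\mathrm{sat}(v_i)=\underline u$, and Assumption~\ref{as:4} gives $\dot\epsilon_{vi}\le-\mu$. It follows that $\dot W\le\epsilon_{vi}-s=-\nu$.

Thus $\dot W\le-\nu$ a.e.\ where $W\ge R$. Since $\epsilon_{pi}\le W$ and $W(t_0)\le R_0$, the bound \eqref{eq:track} holds for $\epsilon_{pi}$. The same argument with the upper input limit applies to $-\epsilon_{pi}$.

Finally, $|\dot\epsilon_{vi}|\le\overline u-\underline u$. For $t\ge t_0+R_0/\nu$, Taylor's formula on $[t,t+r]$ gives $|\epsilon_{vi}(t)|\le2R/r+(\overline u-\underline u)r/2$. Minimizing over $r>0$ gives the velocity bound.
\end{proof}

\begin{remark}
In contrast to the boundary used for Theorem~2 of \cite{zjm}, the bound \eqref{eq:track} does not widen during saturation. In the settings of Theorem~\ref{th:1} and Corollary~\ref{co:1}, $R$ can be made arbitrarily small. If \eqref{eq:signed} holds with $\tau_i^\delta(t)\le\tau$ for all large $t$, then letting $\nu\to0$ gives
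\begin{align*}
\limsup_{t\to\infty}|\epsilon_{pi}|\le\Big(1+\frac{2\bar u_0}{\mu}\Big)\frac{\bar u_0(\tau+\varepsilon)^2}{2}+\frac U{k_s}.
\end{align*}
\end{remark}

\section{Illustrative Examples}
The two examples are worked out analytically. Weights that are not listed are zero.

\subsection{A Neighbor with Stale Information}
Let $n=2$ and $a_{20}=a_{21}=1$. Let $a_{10}=1$ until $t=1$ and $a_{10}=0$ afterwards. For $t\ge1$, the ages are $\tau_1=t-1$ and $\tau_2=0$. The neighborhood error of follower $2$ is $\xi_{p2}=2\tz_{p2}-\tz_{p1}$. By \eqref{eq:lower}, any observer \eqref{eq:class} that enforces $|\xi_{p2}|\le\rho$ has
\begin{align*}
E_{p2}(t)\ge\bar u_0(t-1)^2/4-\rho/2.
\end{align*}
A bounded funnel on the neighborhood error thus forces an unbounded worst-case error on a follower that always hears the leader.

For the observer of Theorem~\ref{th:2}, $\dot w_2\ge1-(\lambda+2)w_2$. Hence $\theta_2\le\lambda^{-1}\ln(2\lambda+4)$ for $t\ge1$. With $\lambda=50$, \eqref{eq:cert} gives $|\tz_{p2}|<0.0062\,\bar u_0$ and $|\tz_{v2}|<0.093\,\bar u_0$ for all $t\ge1$.

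\subsection{A Reversed Link}
Let $n=3$, $a_{10}=a_{20}=a_{31}=1$ and $a_{32}=-1$. The pinned Laplacian is singular, and $y_3=m_1-m_2$. If followers $1$ and $2$ run the same deterministic algorithm from the same state, then $y_3\equiv0$, and follower $3$ learns nothing. Distinct carriers break this symmetry. All four squared weights equal $1$, and case (a) of Corollary~\ref{co:1} gives any prescribed positive accuracy after any prescribed positive time.

\section{Conclusion}
For a double-integrator leader with bounded input, the age of information sets the achievable estimation error under bounded link faults. This limit can be approached from summed measurements, for measurable nonnegative weights, for Lipschitz signed weights and, with high probability, for measurable signed weights independent of the carriers. With nonnegative weights and a spanning tree at almost every time, prescribed performance of the true error requires no network information.

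The results assume a channel without additive noise or delay, in which one weight acts on all components of a message. The confidence $w_i$ becomes exponentially small during long outages, and the sufficient carrier rates in Theorem~\ref{th:3} grow exponentially in $\lambda T$. That theorem therefore establishes what is achievable but does not provide a practical tuning. Determining the best error under noise and limited bandwidth is left for future work.

\end{document}
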